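# A direct convergence proof for the smoothing method in games with minmax objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** Facchinei, Pang and Scutari proposed a smoothing algorithm for noncooperative games whose players share a nonsmooth cost term. They proved that it converges to a Nash equilibrium when the smoothing is uniform and the strong convexity modulus of the subproblems exceeds the norm of a matrix of coupling constants. We give a shorter proof of this theorem, with the same threshold. One inequality, which compares two arbitrary iterations, shows that the iterates form a Cauchy sequence. No solution map, auxiliary equilibrium or fixed-point theorem is used, and the approximations of the shared term need not be differentiable.

**Keywords** Nash equilibrium problem · Minmax objective · Smoothing · Quadratic growth

## 1 Introduction

A familiar way to minimize a nonsmooth function is to replace it by smooth approximations of increasing accuracy. In a game this calls for some care, since computing an equilibrium of each smoothed game is itself a demanding task. For games in which the nonsmooth term is common to all players, Facchinei, Pang and Scutari [4] showed that a single convex program per value of the smoothing parameter is enough. The convergence of their *semi-diagonalization* algorithm, [4, Theorem 3], is the main result of that paper and the subject of this one.

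The proof in [4] works with the solution map $T_s$ of the subproblem with smoothing parameter $s$, and with its unsmoothed counterpart $T$. A perturbation analysis shows that $T_s\to T$ pointwise. The minimum principle shows that each $T_s$ is a contraction, and $T$ inherits this property in the limit. The contraction principle then supplies fixed points $\bar x_s$ and $\bar x$, and a further estimate gives $\bar x_s\to\bar x$. Finally, a lemma on numerical sequences shows that the iterates track the moving points $\bar x_{s_\nu}$. The last stages can be shortened by the classical theory of inexact contractions [8, Chapter 12]; see also [1]. That route still requires constructing $T$, proving that it is a contraction, producing its fixed point and estimating $T_s-T$. We are not aware of another proof in the literature.

Here we compare the iterates with one another rather than with a fixed point. Any two subproblems have almost the same first term, so this term nearly cancels when their optimality inequalities are added. The resulting inequality shows that the sequence is Cauchy, and the existence of an equilibrium comes out at the end. The maps $T_s$ and $T$, their fixed points and the unsmoothed subproblem never appear.

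The individual tools are not new. Estimating the distance between two minimizers through quadratic growth and the difference of the objectives is standard in perturbation analysis [2, Section 4.4]. Adding two optimality inequalities and bounding the resulting four-term difference is a known device for proximal maps of equilibrium problems; see Hai [5] and the survey of Muu and Le [7]. Bounding an orbit and then shrinking the diameters of its tails is a classical argument of metric fixed-point theory, used for instance by Ćirić [3]. The observation that the limit is an equilibrium is the one behind [4, Proposition 2]. Our contribution is to apply these tools to two different iterations of the algorithm, so that one estimate replaces the separate contraction, perturbation and tracking arguments.

Section 2 describes the game, the assumptions and the algorithm. Section 3 contains the proof, followed by an error bound that comes from the same computation.

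## 2 Problem setting and preliminaries

In the game $\mathcal G$ there are $N$ players. Given the rivals' variables $x^{-i}$, player $i$ solves

$$
\underset{x^i\in X_i}{\text{minimize}}\ \big[\,f_i(x^i,x^{-i})+\phi(x^i,x^{-i})\,\big],
$$

where $X_i$ is a nonempty closed convex subset of an open convex set $\Omega_i\subseteq\mathbb R^{n_i}$. We put $X\triangleq\prod_i X_i$ and $\Omega\triangleq\prod_i\Omega_i$, and take $f_i$ and $\phi$ to be continuous on $\Omega$. The motivating case is $\phi(x)=\max_{y\in Y}g(x,y)$, but this structure is not needed. A *Nash equilibrium* is a point $\bar x\in X$ such that, for each $i$, the block $\bar x^i$ solves player $i$'s problem given $\bar x^{-i}$. Vector norms are Euclidean and the matrix norm is the induced one.

**Definition 1** Let $\sigma$ be a real number of any sign. A real function $h$ on a convex set is *$\sigma$-convex* if, for all $x,y$ in the set and all $t\in[0,1]$,

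$$
h((1-t)x+ty)\le(1-t)h(x)+th(y)-\frac\sigma2\,t(1-t)\|x-y\|^2 .
$$

**Assumption 1** For each $i$, the function $f_i$ is continuously differentiable on $\Omega$, and:

(a) $f_i(\bullet,x^{-i})$ is $\sigma_i^f$-convex on $\Omega_i$ for every fixed $x^{-i}$;

(b) for each $j\ne i$ there is a constant $L_{ij}\ge0$ such that

$$
\|\nabla_{x^i}f_i(x)-\nabla_{x^i}f_i(y)\|\le L_{ij}\|x^j-y^j\|
$$

whenever $x,y\in X$ differ only in block $j$. □

The shared term is approximated by functions $\phi(\bullet;s)$, where the parameter $s$ ranges over a set $S$ containing the origin.

**Assumption 2** There is a constant $\sigma_a$ such that $\phi(\bullet;s)$ is continuous and $\sigma_a$-convex on $\Omega$ for every $s\in S\setminus\{0\}$. Moreover, $\sup_{x\in X}|\phi(x;s)-\phi(x)|\to0$ as $s\to0$. □

These are the hypotheses of [4, Theorem 3] on the data, except that we do not require $\phi(\bullet;s)$ to be differentiable or $\sigma_a$ to be positive. The indexing of the constants $L_{ij}$ is discussed in Remark 1. Let $\Gamma$ be the $N\times N$ matrix with zero diagonal and off-diagonal entries $L_{ij}$, and set

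$$
\gamma\triangleq\sigma_a+\min_i\sigma_i^f,\qquad H(x,z)\triangleq\sum_{i=1}^N f_i(x^i,z^{-i}).
$$

In this notation the method of [4] reads as follows.

**Algorithm 1** Choose $x^0\in X$ and a sequence $\{s_\nu\}\subset S\setminus\{0\}$ tending to $0$. For $\nu=0,1,\dots$, let $x^{\nu+1}$ minimize over $X$ the function

$$
h_\nu(x)\triangleq\phi(x;s_\nu)+H(x,x^\nu). \qquad\square
$$

## 3 A direct approach

We need two elementary facts. The first also shows that the algorithm is well defined.

**Proposition 1** *Let Assumptions 1 and 2 hold, with $\gamma>0$.*

(a) *For $z\in X$ and $s\in S\setminus\{0\}$, the function $h\triangleq\phi(\bullet;s)+H(\bullet,z)$ has a unique minimizer $u$ over $X$, and*

$$
h(y)-h(u)\ge\frac\gamma2\|y-u\|^2,\qquad\forall y\in X. \tag{1}
$$

(b) *For all $x,y,z,w\in X$,*

$$
[H(x,z)-H(x,w)]-[H(y,z)-H(y,w)]\le\|\Gamma\|\,\|x-y\|\,\|z-w\|. \tag{2}
$$

*Proof* (a) The function $h$ is continuous and $\gamma$-convex with $\gamma>0$, so it has a unique minimizer on the closed convex set $X$. Apply Definition 1 to the right side of $h(u)\le h((1-t)u+ty)$, subtract $h(u)$, divide by $t$ and let $t\downarrow0$. This gives (1).

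(b) By the mean value theorem for $H(\bullet,z)-H(\bullet,w)$, there is $\xi\in X$ such that the left side of (2) equals

$$
\sum_i(x^i-y^i)^T\big[\nabla_{x^i}f_i(\xi^i,z^{-i})-\nabla_{x^i}f_i(\xi^i,w^{-i})\big].
$$

Changing $z^{-i}$ into $w^{-i}$ one block at a time bounds this by $\sum_{i\neq j}L_{ij}\|x^i-y^i\|\,\|z^j-w^j\|$, which is at most $\|\Gamma\|\,\|x-y\|\,\|z-w\|$. □

We can now prove [4, Theorem 3].

**Theorem 1** *Let Assumptions 1 and 2 hold, with $\|\Gamma\|<\gamma$. Then the iterates $x^\nu$ of Algorithm 1 converge to a Nash equilibrium of $\mathcal G$.*

*Proof* Put

$$
\beta\triangleq\|\Gamma\|/\gamma<1,\qquad d_{\mu,\nu}\triangleq\|x^\mu-x^\nu\|,\qquad \varepsilon_\nu\triangleq\sup_{x\in X}|\phi(x;s_\nu)-\phi(x)|.
$$

Since $\varepsilon_\nu\to0$, we may discard finitely many iterations and assume that $\{\varepsilon_\nu\}$ is bounded.

Write (1) for $h_\nu$ at $y=x^{\mu+1}$ and for $h_\mu$ at $y=x^{\nu+1}$, and add. By (2) and the bound $|\phi(\bullet;s_\nu)-\phi(\bullet;s_\mu)|\le\varepsilon_\mu+\varepsilon_\nu$ on $X$, we obtain

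$$
\begin{aligned}
\gamma\,d_{\mu+1,\nu+1}^2&\le(h_\nu-h_\mu)(x^{\mu+1})-(h_\nu-h_\mu)(x^{\nu+1})\\
&\le\|\Gamma\|\,d_{\mu,\nu}\,d_{\mu+1,\nu+1}+2(\varepsilon_\mu+\varepsilon_\nu).
\end{aligned}
$$

For nonnegative numbers, $t^2\le at+b$ implies $t\le a+\sqrt b$. Hence

$$
d_{\mu+1,\nu+1}\le\beta\,d_{\mu,\nu}+\sqrt{2(\varepsilon_\mu+\varepsilon_\nu)/\gamma},\qquad\forall\mu,\nu\ge0. \tag{3}
$$

With $\mu=0$, this gives $d_{0,\nu+1}\le d_{0,1}+d_{1,\nu+1}\le\beta d_{0,\nu}+C$ for a constant $C\ge0$. By induction, $d_{0,\nu}\le C/(1-\beta)$ for all $\nu$. Thus $D\triangleq\limsup_{\mu,\nu\to\infty}d_{\mu,\nu}$ is finite, and (3) gives $D\le\beta D$. Therefore $D=0$, so the sequence is Cauchy and has a limit $\bar x\in X$.

Now let $\nu\to\infty$ in (1), written for $h_\nu$ and its minimizer $x^{\nu+1}$. Since $\varepsilon_\nu\to0$ and $\phi$ and $H$ are continuous,

$$
\phi(y)+H(y,\bar x)-\phi(\bar x)-H(\bar x,\bar x)\ge\frac\gamma2\|y-\bar x\|^2\ge0,\qquad\forall y\in X. \tag{4}
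$$

Take $y=(y^i,\bar x^{-i})$ with $y^i\in X_i$. The terms $f_j$ with $j\ne i$ cancel, leaving

$$
f_i(y^i,\bar x^{-i})+\phi(y^i,\bar x^{-i})\ge f_i(\bar x)+\phi(\bar x).
$$

So $\bar x$ is a Nash equilibrium. □

The strict inequality in the hypothesis cannot be relaxed, as a standard bilinear game shows; compare [6, Example 2.2].

*Example 1* Let $N=2$, $X=\mathbb R^2$, $f_1(x)=x_1x_2=-f_2(x)$ and $\phi(x)=\phi(x;s)=\frac12\|x\|^2$. Then $\gamma=\|\Gamma\|=1$. Each iteration is the rotation $(x_1,x_2)\mapsto(-x_2,x_1)$, so the iterates do not converge unless $x^0=0$. □

*Remark 1* Assumption 1(b) follows the explanation given before [4, Theorem 3], where $L_{ij}$ measures the influence of $x^j$ on player $i$. In [4, Assumption 2(b)], the constant $L_{ij}$ is instead attached to $\nabla_{x^i}f_j$. Theorem 1 covers that convention too.

Indeed, suppose that $\nabla_{x^i}f_j$ is $L_{ij}$-Lipschitz on $\Omega$, with $i\ne j$. By the mean value theorem, the mixed second difference of $f_j$ for increments $p$ in block $i$ and $q$ in block $j$ is at most $L_{ij}\|p\|\|q\|$ in absolute value. Dividing by $\|q\|$ and letting $q\to0$ along a ray shows that $\nabla_{x^j}f_j$ is $L_{ij}$-Lipschitz in $x^i$. So Assumption 1(b) holds with $\Gamma^T$ in place of $\Gamma$, and the two matrices have the same norm.

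Lipschitz continuity of $\nabla_{x^i}f_j$ in $x^i$ alone cannot be what is meant. Under that reading Example 1 would have $\Gamma=0$ and would contradict the statement in [4]. □

### 3.1 The inexact case

The subproblems are usually solved only approximately, for instance by a distributed inner loop. Once (4) is available, the computation leading to (3) handles this case and also gives an error bound.

**Corollary 1** *In the setting of Theorem 1, let $\bar x$ be the limit of any one run of Algorithm 1. Let $\{s_\nu\}\subset S\setminus\{0\}$ be any sequence tending to $0$, and define $\beta$ and $\varepsilon_\nu$ as above. Suppose that $\{z^\nu\}\subset X$ and that each $z^{\nu+1}$ lies within distance $\eta_\nu$ of the minimizer of $\phi(\bullet;s_\nu)+H(\bullet,z^\nu)$ over $X$. Then*

$$
\|z^{\nu+1}-\bar x\|\le\beta\|z^\nu-\bar x\|+\sqrt{2\varepsilon_\nu/\gamma}+\eta_\nu. \tag{5}
$$

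*If $\eta_\nu\to0$, then $z^\nu\to\bar x$. In particular, the limit of Algorithm 1 depends neither on $x^0$ nor on $\{s_\nu\}$.*

*Proof* Let $u$ be the minimizer in the statement. Adding (1) at $y=\bar x$ to (4) at $y=u$ and using (2), we get

$$
\gamma\|u-\bar x\|^2\le\|\Gamma\|\,\|z^\nu-\bar x\|\,\|u-\bar x\|+2\varepsilon_\nu.
$$

Hence $\|u-\bar x\|\le\beta\|z^\nu-\bar x\|+\sqrt{2\varepsilon_\nu/\gamma}$, and (5) follows from the triangle inequality. If $\eta_\nu\to0$, then (5) shows by induction that $\|z^\nu-\bar x\|$ is bounded. Its upper limit $r$ satisfies $r\le\beta r$, so $r=0$. □

## 4 Conclusions

Under uniform approximation of the shared term and the condition $\|\Gamma\|<\gamma$, the convergence of the semi-diagonalization method follows from the single estimate (3). This estimate uses the approximations $\phi(\bullet;s)$ only through their values and their convexity modulus. Their differentiability therefore matters for solving the subproblems, but not for the convergence of the outer iteration. The argument does rely on one approximation being shared by all players at each step, and it does not address the player-dependent smoothing parameters raised in [4, Remark 3].

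## References

1. Birken, P.: Termination criteria for inexact fixed point methods. arXiv:1309.7766 (2013)
2. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
3. Ćirić, Lj.B.: A generalization of Banach's contraction principle. Proc. Am. Math. Soc. **45**, 267–273 (1974)
4. Facchinei, F., Pang, J.-S., Scutari, G.: Non-cooperative games with minmax objectives. Comput. Optim. Appl. **59**, 85–112 (2014)
5. Hai, T.N.: Contraction of the proximal mapping and applications to the equilibrium problem. Optimization **66**, 381–396 (2017)
6. Latafat, P., Tatarenko, T., Bemporad, A.: Correcting best responses: decision-dependent proximal point methods for monotone games. arXiv:2612.21003 (2026)
7. Muu, L.D., Le, X.T.: On fixed point approach to equilibrium problem. arXiv:2104.13283 (2021)
8. Ortega, J.M., Rheinboldt, W.C.: Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York (1970)
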